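# A Short Proof of the Port-Hamiltonian Identification Theorem for Spectral-Zero Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of an interpolation theorem of Benner, Goyal and Van Dooren. The theorem concerns a real square transfer function of McMillan degree $n$ that satisfies $n$ self-conjugate tangential conditions in the open right half-plane, together with their mirror images. If the Loewner matrix and the symmetric part of the value at infinity are positive definite, then the function is strictly passive, its normalized Loewner realization is port-Hamiltonian, and the data give its spectral zeros and zero directions in the right half-plane. We derive all of this from one change of basis and one energy balance. Beyond matrix algebra, the proof uses only the basic properties of a minimal realization.

## 1. Introduction

This paper is about recognizing passivity of a linear system
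$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t) \tag{1}
$$
from finitely many samples of its transfer function $Z(s)=C(sI-A)^{-1}B+D$. The system has real coefficients, $n$ states, $m$ inputs and $m$ outputs. We write $M^{\mathsf T}$ and $M^{\mathsf H}$ for the transpose and the conjugate transpose of a matrix $M$, and $M\succ0$ ($M\succeq0$) when it is Hermitian and positive definite (semi-definite).

Antoulas [1] and Sorensen [2] showed that interpolation at spectral zeros preserves passivity, and Fanizza et al. [3] identified the resulting model with the central solution of an analytic interpolation problem. Benner, Goyal and Van Dooren [4, Theorem 5.2] then proved that the Loewner matrices of such data directly give a port-Hamiltonian realization of a strictly passive function. This is the theorem we reprove.

We know of two earlier arguments. The proof in [4] takes the realization from the theory of Mayo and Antoulas [5], invokes the Pick criterion [6], and obtains strictness by counting the zeros of the spectral density against its McMillan degree. The later proof of a projection version [7, Theorem 4], which builds on [2], starts from a deflating subspace of a pencil of order $2n+m$. It proves symmetry through a Lyapunov equation, applies the Kalman–Yakubovich–Popov (KYP) lemma, and then builds a spectral factor and locates its zeros. In both, excluding poles on the imaginary axis needs a further argument, which is left implicit (see Section 4.2).

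Our proof needs none of these results. We evaluate the energy balance of the system on pairs of exponential solutions. Pairing a solution with itself gives asymptotic stability and strict positive-realness in a single inequality. Pairing it with a solution at the mirror frequency gives the spectral zeros and their directions. The matrix identities involved are known and are credited in Remark 3.1; the contribution is the shorter route from them to the theorem.

Section 2 fixes the definitions. Section 3 contains the construction, the theorem and its proof. Two small examples follow in Section 4, and Section 5 concludes.

## 2. Strict Passivity and Normalized Port-Hamiltonian Models

We use the notions of [4]. The spectral density of a real rational $m\times m$ matrix $Z(s)$ is
$$
\Phi(s):=Z^{\mathsf T}(-s)+Z(s)=Z(-\bar s)^{\mathsf H}+Z(s).
$$

**Definition 2.1.** A proper transfer function $Z(s)$ is *strictly passive* if all its poles have negative real part and $\Phi(\imath\omega)\succ0$ for every $\omega\in\mathbb R\cup\{\infty\}$.

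**Definition 2.2.** If $\Phi(s)r=0$ with $r\ne0$, then $s$ is a *spectral zero* of $Z$ and $r$ is a *zero direction*.

Since $\Phi(-s)=\Phi^{\mathsf T}(s)$, the spectral zeros are symmetric about the origin, and we only list those with $\Re s\ge0$.

**Definition 2.3.** A real quadruple $\{A,B,C,D\}$ is in *normalized port-Hamiltonian form* if
$$
\begin{bmatrix}-A&-B\\ C&D\end{bmatrix}=\mathcal V+\mathcal W,\qquad \mathcal V=-\mathcal V^{\mathsf T},\quad \mathcal W\succeq0, \tag{2}
$$
that is, if the matrix on the left has a positive semi-definite symmetric part.

The usual port-Hamiltonian coefficients, with energy matrix $I_n$, are read off from the blocks of $\mathcal V$ and $\mathcal W$.

The only fact we take from systems theory is the following [8]. A real proper rational matrix of McMillan degree $n$ has a real realization (1) with $n$ states, called minimal, and its poles are then exactly the eigenvalues of $A$.

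## 3. The Loewner Realization and the Identification Theorem

Let $D\in\mathbb R^{m\times m}$, and let $(\lambda_j,r_j,w_j)\in\mathbb C\times\mathbb C^m\times\mathbb C^m$, $j=1,\dots,n$, be data with $\Re\lambda_j>0$. We assume that they are *self-conjugate*, so that the non-real triples come in complex conjugate pairs, which we place next to each other. The points $\lambda_j$ need not be distinct. The interpolation conditions are
$$
Z(\infty)=D,\qquad Z(\lambda_j)r_j=w_j,\qquad r_j^{\mathsf H}Z(-\bar\lambda_j)=-w_j^{\mathsf H},\qquad j=1,\dots,n, \tag{3}
$$
where $Z$ is understood to be finite at the points where it is evaluated.

Put $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $R:=[r_1,\dots,r_n]$ and $W:=[w_1,\dots,w_n]$. The Loewner and shifted Loewner matrices have the entries
$$
\mathbb L_{ij}:=\frac{r_i^{\mathsf H}w_j+w_i^{\mathsf H}r_j}{\lambda_j+\bar\lambda_i},\qquad
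(\mathbb L_\sigma)_{ij}:=\frac{\lambda_jr_i^{\mathsf H}w_j-\bar\lambda_iw_i^{\mathsf H}r_j}{\lambda_j+\bar\lambda_i}.
$$
From these entries, we see that
$$
\mathbb L=\mathbb L^{\mathsf H},\qquad \mathbb L_\sigma=-\mathbb L_\sigma^{\mathsf H},\qquad \mathbb L_\sigma=\mathbb L\Lambda-W^{\mathsf H}R. \tag{4}
$$
We collect the data in the matrix
$$
\mathcal K:=\begin{bmatrix}-\mathbb L_\sigma&W^{\mathsf H}\\-W&0\end{bmatrix}+\begin{bmatrix}R^{\mathsf H}\\ I_m\end{bmatrix}D\begin{bmatrix}R&I_m\end{bmatrix}.
$$
Its first term is skew-Hermitian, and hence
$$
\mathcal K+\mathcal K^{\mathsf H}=\begin{bmatrix}R^{\mathsf H}\\ I_m\end{bmatrix}(D+D^{\mathsf T})\begin{bmatrix}R&I_m\end{bmatrix}. \tag{5}
$$

The realization of [4] is $\mathcal K$ written in real, normalized coordinates. Let $U$ be the block diagonal unitary matrix with a block $1$ for each real triple and a block $\frac1{\sqrt2}\left[\begin{smallmatrix}1&-\imath\\1&\imath\end{smallmatrix}\right]$ for each conjugate pair. Complex conjugation swaps the two triples of each pair, and it also swaps the corresponding rows of $U$. Therefore $RU$, $WU$, $U^{\mathsf H}\mathbb L_\sigma U$ and $\widehat{\mathbb L}:=U^{\mathsf H}\mathbb LU$ are real.

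If $\widehat{\mathbb L}\succ0$, or equivalently $\mathbb L\succ0$, we factor $\widehat{\mathbb L}=\Gamma^{\mathsf T}\Gamma$ with $\Gamma\in\mathbb R^{n\times n}$ and set $T:=U\Gamma^{-1}$. Then $T^{\mathsf H}\mathbb LT=I_n$, and the real quadruple of [4, eq. (22)] is given by
$$
\begin{bmatrix}-\widehat A_\Gamma&-\widehat B_\Gamma\\ \widehat C_\Gamma&D\end{bmatrix}:=\begin{bmatrix}T^{\mathsf H}&0\\0&I_m\end{bmatrix}\mathcal K\begin{bmatrix}T&0\\0&I_m\end{bmatrix}. \tag{6}
$$

**Theorem 3.1** ([4, Theorem 5.2]). *Let $Z(s)$ be a real $m\times m$ transfer function of McMillan degree $n$ that satisfies (3) for self-conjugate data with $\Re\lambda_j>0$, $D+D^{\mathsf T}\succ0$ and $\widehat{\mathbb L}\succ0$. Then:*

*(i) The quadruple $\{\widehat A_\Gamma,\widehat B_\Gamma,\widehat C_\Gamma,D\}$ is a realization of $Z(s)$ in normalized port-Hamiltonian form.*

*(ii) $Z(s)$ is strictly passive.*

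*(iii) Its spectral zeros and zero directions in the right half-plane are given by $(\lambda_j,r_j)$. Precisely, every $r_j$ is nonzero, and at every $s$ with $\Re s\ge0$ where $\Phi$ is finite,*
$$
\ker\Phi(s)=\operatorname{span}\{r_j:\lambda_j=s\}.
$$

*Proof.* **Change of basis and part (i).** Take a minimal realization $\{A,B,C,D\}$ of $Z$. Let $X$ be the $n\times n$ matrix with columns $(A-\lambda_jI)^{-1}Br_j$, and let $Y$ be the one with rows $-r_j^{\mathsf H}C(A+\bar\lambda_jI)^{-1}$. These definitions and the conditions (3) say that
$$
\begin{aligned}
AX&=X\Lambda+BR, & CX&=DR-W,\\
YA&=-\Lambda^{\mathsf H}Y-R^{\mathsf H}C,\qquad & YB&=-W^{\mathsf H}-R^{\mathsf H}D.
\end{aligned} \tag{7}
$$
Computing $YAX$ as $Y(AX)$ and as $(YA)X$, we find
$$
YAX+R^{\mathsf H}DR=YX\Lambda-W^{\mathsf H}R=R^{\mathsf H}W-\Lambda^{\mathsf H}YX.
$$
Entry by entry, the second equality says that $YX=\mathbb L$. By (4), the common value is then $\mathbb L_\sigma$. Thus
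$$
YX=\mathbb L,\qquad \begin{bmatrix}-YAX&-YB\\ CX&D\end{bmatrix}=\mathcal K. \tag{8}
$$
In particular, $X$ is invertible and $T^{\mathsf H}Y=(XT)^{-1}$. So the quadruple in (6) is $\{A,B,C,D\}$ written in the basis $XT$. The symmetric part of (6) is positive semi-definite by (5), which proves (i).

**Energy balance.** Call $(x,u)\in\mathbb C^n\times\mathbb C^m$ a *mode at $s$* if $(sI-A)Xx=Bu$, and attach to it
$$
y:=CXx+Du,\qquad v:=Rx+u.
$$
If $s$ is not a pole of $Z$, then each $u$ belongs to exactly one mode at $s$, and $y=Z(s)u$. By the first equation of (7), the condition for a mode can also be written as
$$
X(sI-\Lambda)x=Bv. \tag{9}
$$
By (8), $\mathcal K$ maps a mode $(x,u)$ at $s$ to $(-s\mathbb Lx,\,y)$. Evaluating (5) between this mode and a mode $(x',u')$ at $s'$ therefore gives
$$
u'^{\mathsf H}y+y'^{\mathsf H}u=(s+\overline{s'})\,x'^{\mathsf H}\mathbb Lx+v'^{\mathsf H}(D+D^{\mathsf T})v. \tag{10}
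$$

**Part (ii).** Pair a nonzero mode at $s$, where $\Re s\ge0$, with itself. We claim that
$$
2\Re(u^{\mathsf H}y)=2\Re(s)\,x^{\mathsf H}\mathbb Lx+v^{\mathsf H}(D+D^{\mathsf T})v>0. \tag{11}
$$
Both terms are nonnegative, and the second is positive unless $v=0$. If $v=0$, then $u=-Rx$ forces $x\ne0$, and (9) gives $\Lambda x=sx$. Hence $\Re s>0$ and the first term is positive.

An eigenvalue of $A$ with $\Re s\ge0$ would give a nonzero mode with $u=0$, contrary to (11). So all poles of $Z$ have negative real part. At $s=\imath\omega$, inequality (11) reads $u^{\mathsf H}\Phi(\imath\omega)u>0$ for all $u\neq0$. Finally, $\Phi(\infty)=D+D^{\mathsf T}\succ0$.

**Part (iii).** We have $r_j\ne0$ because $\mathbb L_{jj}>0$, and (3) gives $\Phi(\lambda_j)r_j=-w_j+w_j=0$.

Conversely, let $\Phi$ be finite at $s$, where $\Re s\ge0$. By (ii), $Z$ is finite at $s$, and hence also at $s':=-\bar s$. Given $u$, take its mode $(x,u)$ at $s$. Since $s'$ is not an eigenvalue of $\Lambda$, we can solve $X(s'I-\Lambda)x'=Bv$ and put $u':=v-Rx'$. By (9), this is a mode at $s'$ with $v'=v$, and (10) becomes
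$$
u'^{\mathsf H}\Phi(s)u=v^{\mathsf H}(D+D^{\mathsf T})v. \tag{12}
$$
Thus $\Phi(s)u=0$ implies $v=0$. Then $u=-Rx$ and $\Lambda x=sx$, so $u$ is a combination of those $r_j$ for which $\lambda_j=s$. $\square$

**Remark 3.1.** The factorization (8) of the Loewner matrices is a standard device of the Loewner framework [5]. Identity (5) is the splitting used in [4], and it reappears in [7] as a factorization of the KYP matrix. Equations of the form (7) occur in [2, 7] and in moment matching [9]. Identity (10) is the dissipation equality of Willems [10] for exponential solutions. At $s'=-\bar s$ it is a bilinear form of the spectral factorization in [7], but the choice $v'=v$ makes it unnecessary to form the factor or to study its zeros. The link between spectral zeros and solutions of minimal dissipation, here those with $v=0$, is developed in [11].

The remaining remarks are complements, and the proof above does not depend on them.

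**Remark 3.2.** A pole $s_0$ of a rational matrix $\Phi$ can also be a zero, in the sense that $\Phi(s)u(s)\to0$ as $s\to s_0$ for some analytic $u(s)$ with $u(s_0)\neq0$. This wider notion adds no zeros with $\Re s_0\geq 0$ to Theorem 3.1. Indeed, the vectors $x$, $v$ and $u'$ in part (iii) are defined and continuous in $(s,u)$ for all $\Re s\ge0$. Passing to the limit in (12) gives $v=0$ at $s_0$, so $s_0$ is one of the $\lambda_j$.

**Remark 3.3.** One may also start from the data alone, with $\Re\lambda_j>0$, $D+D^{\mathsf T}\succ0$ and $\widehat{\mathbb L}\succ0$, and define $Z$ by the quadruple (6). Take this quadruple as $\{A,B,C,D\}$, with $X=T^{-1}$ and $Y=T^{-\mathsf H}$. Then (8) holds by definition, and the first equation of (7) follows from (4) after multiplication by $Y$. The proof of (ii) uses nothing else, so $Z$ is strictly passive.

Moreover, if $e_j$ is the $j$th unit vector, then $(-e_j,r_j)$ is a mode at $\lambda_j$ with $v=0$ and $y=w_j$. This gives the right condition in (3). Pairing this mode with all modes at $-\bar\lambda_j$ in (10) gives the left condition, provided that $-\bar\lambda_j$ is not an eigenvalue of $\widehat A_\Gamma$.

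**Remark 3.4.** It is classical [6] that $\mathbb L\succ0$ holds automatically when the data come from a strictly passive $Z$, with distinct $\lambda_j$ and nonzero $r_j$. To see this, apply Cauchy's formula in the right half-plane to $r_i^{\mathsf H}Z(s)r_j/(s+\bar\lambda_i)$ at $\lambda_j$, and add the conjugate transpose of the resulting matrix:
$$
\mathbb L_{ij}=\frac1{2\pi}\int_{-\infty}^{\infty}\Big(\frac{r_i}{\lambda_i-\imath\omega}\Big)^{\mathsf H}\Phi(\imath\omega)\,\frac{r_j}{\lambda_j-\imath\omega}\,d\omega .
$$
This is a Gram matrix of linearly independent functions. Hence Theorem 3.1 applies to every real strictly passive function of degree $n$ with $n$ distinct spectral zeros in the open right half-plane.

## 4. Illustrative Examples

### 4.1. A first-order example

Take $n=m=1$, $\lambda_1=r_1=D=1$ and $w_1=w>0$. Then $\mathbb L=w$ and $\mathbb L_\sigma=0$, and (6) realizes
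$$
Z(s)=\frac{w(s+w)}{ws+1}.
$$
The mode at $s$ with $u=1$ has $x=-(w+1)/(ws+1)$ and $v=w(s-1)/(ws+1)$. The identity in (11) becomes
$$
\Re Z(s)=\frac{w(w+1)^2\,\Re s+w^2|s-1|^2}{|ws+1|^2}.
$$
The first term vanishes only on the imaginary axis, and the second only at the interpolation point. They never vanish together, which is the mechanism behind part (ii).

For $w\ne1$, the function has degree one and satisfies (3). For $w=1$, it is constant and the left condition fails. This is the exceptional case of Remark 3.3, since $\widehat A_\Gamma=-1/w$.

### 4.2. A pole on the imaginary axis

The quadruple $\{0,1,1,1\}$ is in normalized port-Hamiltonian form, with $\mathcal W=\operatorname{diag}(0,1)$. Its transfer function $1+1/s$ has the spectral density $\Phi\equiv2$, which has no zeros, and yet it is not strictly passive. So a port-Hamiltonian form and the absence of imaginary spectral zeros do not by themselves imply asymptotic stability. In our proof, stability is the case $u=0$ of (11).

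## 5. Conclusions

We have given a self-contained proof of the identification theorem of [4] under its original hypotheses. The interpolation data supply a basis of the state space in which the system is the Loewner model. The energy balance of that model, used once at equal frequencies and once at mirrored frequencies, yields strict passivity and all spectral zeros and zero directions in the right half-plane.
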